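# How Many Components Can a Multivariate Mixture of Given Rank Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the gap between the number of components of a $k$-variate mixture with independent marginals and the lower bounds obtained by dividing the variables into two groups. We show that these lower bounds have a converse. If every variable has rank at most $r$ against the remaining ones, then, to any fixed accuracy in total variation, the distribution is a mixture of $\exp(r^{1-1/k+o(1)})$ product distributions. No condition is placed on the supports or the densities. The bound persists when the rank condition holds only approximately and a bounded amount of negative weight is allowed. In that form, the exponent $1-1/k$ is the best possible for every $k$.

We also show that the loss from grouping is not merely a matter of replacing nonnegative rank by rank. There are trivariate distributions that have at most $m$ components under every grouping, yet stay a fixed distance from all trivariate mixtures with fewer than $\exp(cm^{1/6})$ components. When the grouped representations may be approximate, the worst-case exponent lies between $1-2/k$ and $1-1/k$.

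**Key words and phrases:** finite mixture; latent class model; nonnegative rank; number of components; signed mixture; total variation

## 1 Introduction

A latent class model attributes the dependence among observed variables to membership in unobserved subpopulations. The distribution $F$ of $W=(W_1,\dots,W_k)$ is written as

$$F=\sum_{m=1}^{\tilde M}\pi^m\,F_1^m\otimes\cdots\otimes F_k^m,\qquad \pi^m>0,\quad \sum_{m=1}^{\tilde M}\pi^m=1, \tag{1}$$

and the smallest possible $\tilde M$ is the number of components, $M$. Hall and Zhou (2003), Allman et al. (2009), and Bonhomme et al. (2016) study the recovery of the components without parametric restrictions.

Kasahara and Shimotsu (2010, 2014) approach $M$ through two reductions. They divide the variables into two groups, which gives a bivariate distribution with $M^\alpha$ components, where $\alpha$ indexes the grouping. They then bound $M^\alpha$, which is a nonnegative rank in the sense of Cohen and Rothblum (1993), by an ordinary rank. The outcome is

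$$\max_\alpha \operatorname{rank}^\alpha(F)\ \le\ \max_\alpha M^\alpha\ \le\ M. \tag{2}$$

The left side can be estimated; see also Kwon and Mbakop (2021). Kasahara and Shimotsu (2010, Section 2.2) point out that either inequality may be strict, but do not quantify the loss. A researcher who finds a small rank therefore cannot tell whether a latent class model of moderate size will describe the population.

No function of the rank bounds $M$ itself, since matrices of rank three can have arbitrarily large nonnegative rank (Beasley and Laffey 2009). We therefore consider $M_\varepsilon$, the number of components needed to reproduce $F$ within $\varepsilon$ in total variation. The elementary bound, obtained by quantizing an $r$-dimensional vector for each variable, is exponential in the rank $r$.

This article makes three contributions. First, we prove that $\log M_\varepsilon\le r^{1-1/k+o(1)}$. To our knowledge, this is the first subexponential bound for $k\ge3$. It applies to distributions of rank $r$, to distributions whose groupings are close to $r$-component mixtures, and to distributions close to a mixture with some negative weights.

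Second, we prove that $1-1/k$ is the exact exponent for this class. It is attained near a mixture in which a single weight is negative.

Third, we show that the second inequality in (2) can be extremely loose. Even a procedure that computed every $M^\alpha$ exactly could report $m$ components when $\exp(cm^{1/6})$ are needed for a fixed accuracy. For approximate groupings, the exponent tends to one as $k$ grows.

The closest earlier results come from communication complexity. Square-root bounds in terms of rank are known for Boolean matrices (Lovett 2016) and integer matrices (Hunter et al. 2024). Lower bounds on approximate nonnegative rank are developed by Fawzi and Parrilo (2015) and Braun et al. (2017). These concern two variables. Our examples are built from set intersections. The cost $n^{1-1/k}$ of deciding whether $k$ independent random subsets of $n$ points intersect is due to Babai et al. (1986) for $k=2$ and to Dershowitz et al. (2021) in general. Our upper bound shows that no distribution in our class exceeds that exponent. Draisma et al. (2011) show that covering a set by three-way boxes can be exponentially harder than covering it under any grouping. Their result concerns supports, whereas ours concerns probabilities and survives approximation.

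Section 2 states the upper bound. Section 3 establishes its sharpness, and Section 4 treats the loss from grouping. All proofs are in the Appendix.

## 2 An upper bound on the number of components

### 2.1 Ranks and approximate representations

The variables $W_j$ take values in arbitrary measurable spaces. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm of a density. Define $M_\varepsilon(F)$ as the smallest number of components of a mixture $G$ of the form (1) with $\|F-G\|\le\varepsilon$. Define $M^\alpha_\varepsilon(F)$ in the same way for the bivariate distribution given by grouping $\alpha$.

For a finite measure $Q$, let $\operatorname{rank}^\alpha(Q)$ be the supremum of the ranks of the two-way tables obtained from finite partitions of the two groups. Let $\operatorname{rank}_j(Q)$ denote this number for the grouping that separates $W_j$ from all the other variables.

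**Assumption 1** *For each $j=1,\dots,k$, there are nonnegative measures $Q_j^+$ and $Q_j^-$ such that*

$$\operatorname{rank}_j(Q_j^\pm)\le r,\qquad \|Q_j^+\|+\|Q_j^-\|\le2,\qquad \|F-(Q_j^+-Q_j^-)\|\le\tau .$$

The assumption holds in each of the following cases.

1. The left side of (2) is at most $r$. Take $Q_j^+=F$, $Q_j^-=0$, and $\tau=0$.
2. $M_\tau^\alpha(F)\le r$ for every grouping. Take $Q_j^+$ to be the approximating bivariate mixture and $Q_j^-=0$.
3. $F$ is within $\tau$ of a sum of the form (1) with $r$ terms and real weights satisfying $\sum_m|\pi^m|\le2$. Separate the terms by sign.

### 2.2 General $k$-variable case

**Proposition 1** *For each $k\ge2$ there is a constant $C_k$ with the following property. If $F$ satisfies Assumption 1 with $r\ge1$ and $\tau\ge0$, then, for every $\varepsilon\in(0,1/2]$,*

$$\log M_{\varepsilon+17k^2\tau}(F)\ \le\ C_k\,\varepsilon^{-2k}\,r^{1-1/k}\log^{6k}(2r). \tag{3}$$

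The first case above gives a converse to (2).

**Corollary 1** *If $r=\max_\alpha\operatorname{rank}^\alpha(F)$ is finite, then $M\ge r$, and $\log M_\varepsilon(F)$ is at most the right side of (3).*

**Remark 1**

1. The bound does not depend on how many values the variables take, and $F$ need not be a finite mixture.
2. The exponent comes from balancing two steps. We first split the population using about $r/\kappa$ units of information on each variable. Within each resulting class, the relevant nonnegative functions of that variable can be learned from about $\kappa$ sample points. The dependence of one variable on the others is then captured by a grid of about $\kappa^{k-1}$ points. The two costs agree at $\kappa=r^{1/k}$.
3. The constants are not small. The proposition determines an order of growth and is not meant as a numerical rule for small $r$.

## 3 Sharpness of the upper bound

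### 3.1 A restriction satisfied by mixtures with few components

All our examples use one design. Fix $\lambda>0$, an integer $2\le\ell\le k$, and a family $\mathcal T$ of $\ell$-element subsets of $\{1,\dots,k\}$ that covers every index. We call these subsets *teams*.

Each team has $n$ *slots*, and each slot contains one binary response for each member of the team. The variable $W_j$ is the vector of all responses of member $j$. Under the reference distribution $\nu=\nu_n$, the responses are independent and equal one with probability

$$p=(\lambda/n)^{1/\ell}.$$

Let $S_T$ count the slots of team $T$ whose responses all equal one. Under $\nu$, these counts are independent and binomial with parameters $n$ and $\lambda/n$.

The next proposition expresses the fact that a mixture with few components cannot remove the Poisson noise in these counts.

**Proposition 2** *Let $F_n$ be distributions whose densities with respect to $\nu_n$ are bounded in $L^2(\nu_n)$. Fix $\varepsilon>0$ and complex numbers $z_T$ of modulus one, and put $\chi=\prod_T z_T^{S_T}$. If*

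$$\liminf_{n\to\infty}|E_{F_n}\chi|\ >\ \prod_{T\in\mathcal T}\big|e^{\lambda(z_T-1)}\big|+2\varepsilon, \tag{4}$$

*then there is $c>0$ such that $M_\varepsilon(F_n)\ge\exp(cn^{1-1/\ell})$ for all large $n$.*

### 3.2 The exponent

In Propositions 3 and 4, the assertions hold for all large $n$, and $c>0$ does not depend on $n$.

**Proposition 3** *Let $k\ge2$.*

*(a) For every sufficiently small $\tau>0$, there are $k$-variate distributions $F_n$ such that $F_n$ is within $\tau$ of a sum of the form (1) with $n$ positive weights, one negative weight, and $\sum_m|\pi^m|\le2$, while*

$$M_\varepsilon(F_n)\ge\exp(cn^{1-1/k})\qquad\text{for }\ \varepsilon=\frac1{7\log^2(1/\tau)}.$$

*(b) There are $k$-variate distributions $F_n$ with $\max_\alpha\operatorname{rank}^\alpha(F_n)\le n^2$ and $M_{1/8}(F_n)\ge\exp(cn^{1-1/k})$.*

The distributions in part (a) satisfy Assumption 1 with $r=n$. Since $\varepsilon$ is much larger than $\tau$, Proposition 1 applies at the same accuracy, and the two bounds meet.

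**Corollary 2** *Fix $k\ge2$, a sufficiently small $\tau>0$, and $\varepsilon$ with $17k^2\tau<\varepsilon\le1/(7\log^2(1/\tau))$. Let $\overline M(r)$ be the largest value of $M_\varepsilon(F)$ among distributions that satisfy Assumption 1. Then*

$$\lim_{r\to\infty}\frac{\log\log\overline M(r)}{\log r}=1-\frac1k .$$

**Remark 2** Corollary 2 requires $\tau>0$. For the smaller class of distributions whose rank is at most $r$ exactly, and for $\varepsilon\le1/8$, Corollary 1 and Proposition 3(b) place the exponent between $(k-1)/(2k)$ and $(k-1)/k$. We do not determine it.

## 4 The loss of information from grouping

We now compare $M_\varepsilon$ with the numbers of components of the grouped distributions. Ordinary rank and negative weights play no role here.

**Proposition 4** *(a) There are trivariate distributions $F_n$ such that $M^\alpha(F_n)\le2n^3$ for all three groupings, while*

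$$M_{1/2500}(F_n)\ge\exp(c\sqrt n).$$

*(b) Let $k\ge3$ and $\ell=\lceil k/2\rceil$. For every sufficiently small $\tau>0$, there are $k$-variate distributions $F_n$ such that $M^\alpha_\tau(F_n)\le2^kn$ for every grouping, while*

$$M_\varepsilon(F_n)\ge\exp(cn^{1-1/\ell})\qquad\text{for }\ \varepsilon=\frac{1}{7\cdot4^k\log^2(1/\tau)} .$$

In both constructions the density has one negative term. Every grouping can absorb that term into a nonnegative function of one group, but different groupings do so in different ways. None of these ways is available when all the variables must be independent within a component.

Put $m=\max_\alpha M^\alpha_\tau(F)$. By part (b) and Proposition 1, at the accuracy stated in part (b), the largest possible value of $\log M_\varepsilon(F)$ lies between $cm^{1-1/\lceil k/2\rceil}$ and $m^{1-1/k+o(1)}$. Closing this gap for fixed $k$ remains open.

## 5 Appendix: proofs

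We write $\gamma g=\int g\,d\gamma$, $\mathrm{KL}$ for relative entropy, and $(x)_a=x(x-1)\cdots(x-a+1)$. The letter $C$ denotes absolute constants.

We use Sudakov's inequality, symmetrization, the contraction principle (Ledoux and Talagrand 1991), and Bernstein's inequality. We also use the following case of the bound of Milman (2015) on the mean width of centroid bodies. If $Y$ is a symmetric log-concave random vector in $\mathbb R^d$ with identity covariance, and $\sigma$ is the uniform distribution on the unit sphere, then

$$\int\big(E|\langle Y,\theta\rangle|^d\big)^{1/d}\,d\sigma(\theta)\le C\sqrt d\,\log^2(1+d). \tag{5}$$

### 5.1 Two lemmas on a single variable

Let $\mu$ be a strictly positive distribution on a finite set. Let $U$ be a $d$-dimensional space of functions on that set which contains the constants, and let $U^+$ be the cone of its nonnegative members.

The first lemma is in the spirit of the low-entropy decompositions of Eldan (2020). Its potential function is the universal barrier of convex optimization (Güler 1996).

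**Lemma 1** *Let $\kappa\ge1$ and $D=C_0\kappa\log^4(1+d)\ge1$, where $C_0$ is a large absolute constant. There is a finite convex decomposition $\mu=\sum_c\omega_c\gamma_c$ into distributions such that*

$$\sum_c\omega_c\,\mathrm{KL}(\gamma_c|\mu)\le d/\kappa,$$

*and each $\gamma=\gamma_c$ has the following property. Put $K=\{g\in U^+:\gamma g+\mu g=1\}$. In $L^2(\gamma)$, the set $\{g-\gamma g:g\in K\}$ lies in the ball of radius $\sqrt D$ about zero and, for every $s>0$, can be covered by at most $\exp(D/s^2)$ balls of radius $s$.*

*Proof.* Fix a Lebesgue measure on $U$ and define

$$Z(\gamma)=\int_{U^+}e^{-\gamma g-\mu g}\,dg .$$

The cone has nonempty interior, and $\mu g$ is the $L^1(\mu)$ norm on it. Hence $Z$ is positive, finite, and smooth. Choose a finite decomposition that minimizes

$$\sum_c\omega_c\,[\kappa\,\mathrm{KL}(\gamma_c|\mu)-\log Z(\gamma_c)].$$

A minimizer exists because the graph of the bracketed function over the simplex has a compact convex hull. We discard terms of weight zero. By scaling, $Z(\gamma)\le\int_{U^+}e^{-\mu g}dg=2^dZ(\mu)$. Comparison with the trivial decomposition therefore gives $\kappa\sum_c\omega_c\mathrm{KL}(\gamma_c|\mu)\le d\log2$.

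Fix $\gamma=\gamma_c$, and let $V$ be a random element of $U^+$ with density proportional to $e^{-\gamma g-\mu g}$. This density is log-concave. Give $U$ the inner product, with norm $|\cdot|$, under which $V$ has identity covariance.

Let $\gamma\phi=0$. For small $t$, replacing $\gamma$ by the equal mixture of $(1+t\phi)\gamma$ and $(1-t\phi)\gamma$ cannot lower the objective. The second derivative at $t=0$ gives

$$\operatorname{Var}\big(\gamma(\phi V)\big)\le\kappa\,\gamma(\phi^2).$$

The left side is the squared norm of the linear functional $g\mapsto\gamma(\phi g)$. Taking $\phi=g-\gamma g$, we obtain

$$\|g-\gamma g\|_{L^2(\gamma)}\le\sqrt\kappa\,|g|\qquad\text{for all }g\in U. \tag{6}$$

Let $V'$ be an independent copy of $V$, let $\theta$ be a unit vector, and let $g\in K$. Translation by $d\cdot g$ maps $U^+$ into itself and multiplies the density by $e^{-d}$. Hence

$$\Pr\big(\langle V-V',\theta\rangle\ge d\langle g,\theta\rangle\big)\ \ge\ e^{-d}\Pr\big(\langle V-V',\theta\rangle\ge0\big)\ \ge\ e^{-d}/2 .$$

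It follows that

$$\sup_{g\in K\cup\{0\}}\langle g,\theta\rangle\le\frac{2e}{d}\big(E|\langle V-V',\theta\rangle|^d\big)^{1/d}.$$

Apply (5) to $(V-V')/\sqrt2$. The Gaussian width of $K\cup\{0\}$ is at most $\sqrt d$ times the spherical average of the left side, so it is at most $C\log^2(1+d)$. The diameter of this set is therefore at most $C\log^2(1+d)$. By Sudakov's inequality, the logarithm of its covering number at radius $u$ is at most $Cu^{-2}\log^4(1+d)$. Both assertions now follow from (6). $\square$

**Lemma 2** *Let $\gamma$ be as in Lemma 1, let $0<\eta\le1/2$, and put $J=\lceil\log_2(\sqrt D/\eta)\rceil$. Let $\hat\gamma$ be the empirical distribution of $b\ge C_1DJ^2/\eta^2$ independent draws from $\gamma$, where $C_1$ is a large absolute constant. There is a random, positively homogeneous function $e:U^+\to[0,\infty)$ such that $Ee(g)\le5\eta(\gamma g+\mu g)$ for each $g$, and*

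$$\gamma|h|\le\hat\gamma|h|+\sum_ie(g_i) \tag{7}$$

*simultaneously for all finite signed sums $h=\sum_i\pm g_i$ of members of $U^+$.*

*Proof.* Put $s_l=2^{-l}\sqrt D$. For $g\in K$ and $1\le l\le J$, choose $g^{(l)}$ within $L^2(\gamma)$ distance $s_l$ of $g-\gamma g$ from a fixed set of at most $\exp(4^l)$ functions. Put $g^{(0)}=0$.

The increment $v_l=g^{(l)}-g^{(l-1)}$ has $L^2(\gamma)$ norm at most $3s_l$. As $g$ varies, it ranges over at most $\exp(2\cdot4^l)$ functions. Define

$$\tilde g=\gamma g+\sum_{l=1}^Jv_l\,1\{|v_l|\le t_l\},\qquad t_l=9Js_l^2/\eta .$$

Each truncation removes $L^1(\gamma)$ mass at most $9s_l^2/t_l=\eta/J$. Since $s_J\le\eta$, we have $\gamma|g-\tilde g|\le2\eta$.

Let $x_1,\dots,x_b$ be the sample and let $\xi_1,\dots,\xi_b$ be independent random signs. For $N$ functions bounded by $t$ with $L^2(\gamma)$ norms at most $s$, Bernstein's inequality gives

$$E\max_v\Big|\frac1b\sum_i\xi_iv(x_i)\Big|\le C\Big(s\sqrt{\frac{\log2N}{b}}+\frac{t\log2N}{b}\Big).$$

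Applying this at each level and using $0\le\gamma g\le1$, we get

$$E\sup_{g\in K}\Big|\frac1b\sum_i\xi_i\tilde g(x_i)\Big|\le\frac1{\sqrt b}+C\Big(J\sqrt{\frac Db}+\frac{J^2D}{\eta b}\Big)\le\frac\eta2 .$$

Let $\Delta\ge0$ be the supremum of $\gamma|h|-\hat\gamma|h|$ over the convex hull of $\{\pm\tilde g:g\in K\}$. Symmetrization and contraction give $E\Delta\le\eta$.

Extend $g\mapsto\tilde g$ to $U^+$ by positive homogeneity and set

$$e(g)=(\gamma g+\mu g)\Delta+(\gamma+\hat\gamma)|g-\tilde g| .$$

Its expectation is at most $5\eta(\gamma g+\mu g)$. To obtain (7), replace each $g_i$ by $\tilde g_i$, apply the definition of $\Delta$ after dividing by $\sum_i(\gamma g_i+\mu g_i)$, and replace each $\tilde g_i$ by $g_i$ again. $\square$

### 5.2 Proof of Proposition 1

Put $\eta=\varepsilon/(167k^2)$, $\kappa=r^{1/k}$, and $Q_j=Q_j^+-Q_j^-$. We repeatedly use the fact that Markov kernels do not increase the total variation norm.

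**Step 1: reduction to a finite table.** A measure $Q$ of finite rank under a grouping is a finite sum of products of signed measures. Indeed, choose a nonsingular matrix $N=(Q(A_u\times B_v))$ of maximal order. Its bordered determinants vanish, so

$$Q(A\times B)=\sum_{u,v}Q(A\times B_v)\,(N^{-1})_{vu}\,Q(A_u\times B).$$

Write $Q_j^+$ and $Q_j^-$ in this form, and choose a distribution that dominates all the factors belonging to $W_j$. Let $R_j$ be the kernel that redraws $W_j$ from this distribution conditional on its cell in a finite partition, using any fixed distribution on a null cell. By approximating the finitely many densities with simple functions, we can choose the partition so that $\|R_jQ_j-Q_j\|\le\eta$. Then $\|R_jF-F\|\le2\tau+\eta$, and hence

$$\|R_1\cdots R_kF-F\|\le k(2\tau+\eta). \tag{8}$$

The table of cell probabilities of $F$ satisfies Assumption 1. The measure $R_1\cdots R_kF$ is the image of that table under a product of kernels, and such a product maps product distributions to product distributions. It therefore suffices to approximate a finite table and then add the error (8).

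Assume from now on that $F$ is a finite table. Let $\mu_j$ be its marginals, and restrict all measures to the support of $\mu=\bigotimes_j\mu_j$. This preserves Assumption 1. Let $f$, $q_j^\pm$, and $q_j$ be the densities of $F$, $Q_j^\pm$, and $Q_j$ with respect to $\mu$.

**Step 2: splitting each variable.** Let $U_j$ be spanned by the constants and the functions $q_j^\pm(\cdot,w_{-j})$. Its dimension is at most $2r+1$. Lemma 1 gives $\mu_j=\sum_{c_j}\omega_{j,c_j}\gamma_{j,c_j}$. For $c=(c_1,\dots,c_k)$, put

$$\omega_c=\prod_j\omega_{j,c_j},\qquad\gamma_c=\bigotimes_j\gamma_{j,c_j},\qquad F_c=f\gamma_c .$$

Then $\mu=\sum_c\omega_c\gamma_c$ and $F=\sum_c\omega_cF_c$. The measures $F_c$ need not have mass one.

**Step 3: comparing sections on a random grid.** Describing a function by its values on a sample is a familiar device in one-way communication (Kremer et al. 1999). We apply it in $k-1$ coordinates at once.

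Fix $c$ and write $\gamma_i$ for $\gamma_{i,c_i}$. Independently for each $i$, take $\hat\gamma_i$ and $e_i$ from Lemma 2, with a common sample size

$$b\le C\kappa\,\eta^{-2}\log^6(2r/\eta).$$

Define

$$\mathcal E_i(w_{-i})=e_i\big(q_i^+(\cdot,w_{-i})\big)+e_i\big(q_i^-(\cdot,w_{-i})\big)+(\gamma_i+\hat\gamma_i)\big|(f-q_i)(\cdot,w_{-i})\big| .$$

Fix $j$, and let $f^z$ be the section of $f$ at $w_j=z$. Take $i\ne j$, and fix the values $v$ of the coordinates other than $i$ and $j$. By (7), for all $z,z'$ and all $t\ge0$,

$$\gamma_i|f^z-tf^{z'}|\le\hat\gamma_i|f^z-tf^{z'}|+\mathcal E_i(v,z)+t\,\mathcal E_i(v,z').$$

Integrate $v$ with respect to the product measure $H_i$ whose $l$-th factor is $\hat\gamma_l$ for $l<i$ and $\gamma_l$ for $l>i$, where $l\ne j$. The resulting inequalities telescope over $i\ne j$. With

$$A=\bigotimes_{i\ne j}\gamma_i,\qquad\hat A=\bigotimes_{i\ne j}\hat\gamma_i,\qquad\mathcal E(z)=\sum_{i\ne j}H_i\mathcal E_i(\cdot,z),$$

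we obtain

$$A|f^z-tf^{z'}|\le\hat A|f^z-tf^{z'}|+\mathcal E(z)+t\,\mathcal E(z'). \tag{9}$$

The measure $H_i$ is independent of the $i$-th sample, and empirical distributions are unbiased. Let $\gamma_c^{(i)}$ be $\gamma_c$ with its $i$-th factor replaced by $\mu_i$. Lemma 2 gives

$$E[\gamma_j\mathcal E]\le\sum_{i\ne j}\Big[5\eta\,(\gamma_c+\gamma_c^{(i)})(q_i^++q_i^-)+2\gamma_c|f-q_i|\Big].$$

Both $\gamma_c$ and $\gamma_c^{(i)}$ average to $\mu$ under the weights $\omega_c$. Assumption 1 thus yields

$$\sum_c\omega_c\,E[\gamma_j\mathcal E]\le(k-1)(20\eta+2\tau). \tag{10}$$

**Step 4: approximating each $F_c$.** Put $s(z)=\hat Af^z$. When $s(z)>0$, the function $f^z/s(z)$ lies in the unit ball of $L^1(\hat A)$, a space of dimension at most $b^{k-1}$. We can therefore divide these values of $z$ into at most $(5/\eta)^{b^{k-1}}$ classes, within each of which the normalized sections are at $L^1(\hat A)$ distance at most $\eta$. The values with $s(z)=0$ form one further class.

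In each class $L$ of the first kind, choose $z'$ minimizing $\mathcal E(z')/s(z')$, and put $\Psi_L=f^{z'}/s(z')$. For the last class put $\Psi_L=0$. Applying (9) with $t=s(z)/s(z')$, or with $t=0$ in the last class, gives

$$A|f^z-s(z)\Psi_L|\le\eta s(z)+2\mathcal E(z)\qquad\text{for }z\in L .$$

Thus $F_c$ is within $\delta_{c,j}=\gamma_j(\eta s+2\mathcal E)$ of the measure with $\gamma_c$-density $s(w_j)\Psi_{L(w_j)}(w_{-j})$, where $L(w_j)$ is the class of $w_j$.

That measure is fixed by the kernel $T_j$ which redraws $W_j$, within its class, from the distribution proportional to $s\gamma_j$. On a class where $s\gamma_j$ vanishes, use any fixed distribution. Hence $\|T_jF_c-F_c\|\le2\delta_{c,j}$, and $\tilde F_c=T_1\cdots T_kF_c$ satisfies $\|\tilde F_c-F_c\|\le2\sum_j\delta_{c,j}$.

The measure $\tilde F_c$ is a nonnegative combination of product distributions, one for each choice of $k$ classes. The number of terms is at most

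$$M_1=\big(1+(5/\eta)^{b^{k-1}}\big)^k .$$

Since $\sum_c\omega_cE[\gamma_js]=1$, inequality (10) shows that the samples can be fixed so that

$$\sum_c\omega_c\|\tilde F_c-F_c\|\le80k^2\eta+8k^2\tau. \tag{11}$$

**Step 5: retaining few values of $c$.** This is a soft covering argument of the kind introduced by Wyner (1975). Put $\rho_c=d\gamma_c/d\mu$, so that $F_c=\rho_cF$ and $\sum_c\omega_c\rho_c=1$.

Under the joint distribution $\omega_c\rho_c(w)F(w)$ of $(c,w)$, the pair $(c_j,w_j)$ has distribution $\omega_{j,c_j}\gamma_{j,c_j}(w_j)$. By Lemma 1, the mean of $\log\rho_c(w)$ is at most $I=k(2r+1)/\kappa$. Its negative part has mean at most one, because $x\log(1/x)\le1$. By Markov's inequality, the event $\rho_c(w)>B$ has probability at most $\eta$, where $B=\exp((I+1)/\eta)$.

Draw $c^1,\dots,c^{M_2}$ independently from $\omega$, with $M_2=\lceil B/\eta^2\rceil$. For each $w$, the variable $\rho_c(w)1\{\rho_c(w)\le B\}$ has variance at most $B$ under $\omega$. Treating the two parts of $\rho_c$ separately gives

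$$E\Big\|\frac1{M_2}\sum_lF_{c^l}-F\Big\|\le\sqrt{B/M_2}+2\eta\le3\eta .$$

By (11), some realization of $M_2^{-1}\sum_l\tilde F_{c^l}$ is within $83k^2\eta+8k^2\tau$ of $F$. Normalizing it at most doubles the error. If it is zero, the doubled bound is at least two and any product distribution will do. Adding (8), the total error is at most $167k^2\eta+17k^2\tau=\varepsilon+17k^2\tau$.

The mixture has at most $M_1M_2$ components, and

$$\log(M_1M_2)\le C\Big(k\,b^{k-1}\log\frac5\eta+\frac{kr}{\kappa\eta}\Big).$$

Substituting the values of $b$, $\kappa$, and $\eta$ gives (3). The powers of $\log(1/\varepsilon)$ are absorbed by replacing $\varepsilon^{-2(k-1)}$ with $\varepsilon^{-2k}$. $\square$

### 5.3 Proof of Proposition 2

Put $h_n=np=\lambda^{1/\ell}n^{1-1/\ell}$ and $\Theta=\prod_T|e^{\lambda(z_T-1)}|$. Here a product distribution is one under which $W_1,\dots,W_k$ are independent. The responses within one $W_j$ may be dependent.

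The proof of the next lemma fixes some slots until no set of responses is too likely to equal one. Decompositions of this type appear in Göös et al. (2016) and Alweiss et al. (2021).

**Lemma 3** *If $\gamma_n$ are product distributions with $\mathrm{KL}(\gamma_n|\nu_n)=o(h_n)$, then $\limsup_n|\gamma_n\chi|\le\Theta$.*

*Proof.* Choose $\eta=\eta_n\to0$ so slowly that $\mathrm{KL}(\gamma_n|\nu_n)=o(\eta h_n)$. A *piece* is a pair $(\Phi,\beta)$, where $\Phi$ is a set of slots and $\beta$ is a product distribution under which all responses in those slots are constant. Its cost is

$$\mathrm{KL}_\Phi(\beta)+\eta|\Phi|,$$

where $\mathrm{KL}_\Phi(\beta)$ is the relative entropy, with respect to $\nu$, of the responses outside $\Phi$.

The pieces form a compact set on which the cost is continuous. Hence $\gamma_n$ has a finite convex decomposition into pieces of minimal average cost. That average is at most $\mathrm{KL}(\gamma_n|\nu_n)$.

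Take a piece of positive weight, a variable $j$, and a set $\mathcal I$ of its slots outside $\Phi$. Let $A$ be the event that all responses of $j$ in $\mathcal I$ equal one. We claim that

$$\rho_j(\mathcal I):=\beta(A)/p^{|\mathcal I|}\le e^{\eta|\mathcal I|}. \tag{12}$$

Assume $\beta(A)>0$. For small $t>0$, write $\beta=t\beta_A+(1-t)\beta_t$, where $\beta_A=\beta(\cdot\mid A)$. Both parts are product distributions, since only the $j$-th factor changes. We have $\mathrm{KL}(\beta_A|\beta)=-\log\beta(A)$ and $\mathrm{KL}(\beta_t|\beta)=O(t^2)$, so

$$t\,\mathrm{KL}_\Phi(\beta_A)+(1-t)\mathrm{KL}_\Phi(\beta_t)=\mathrm{KL}_\Phi(\beta)-t\log\beta(A)+O(t^2).$$

Now split $\beta_A$ according to all the responses in $\mathcal I$, and add $\mathcal I$ to $\Phi$ in the resulting pieces. By the chain rule, the average entropy term falls by the relative entropy of those responses. This is at least $|\mathcal I|\log(1/p)$, because those of $j$ all equal one. The total change in cost is therefore at most

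$$t\big[-\log\beta(A)+|\mathcal I|\log p+\eta|\mathcal I|\big]+O(t^2).$$

By minimality the bracket is nonnegative, which proves (12).

By Markov's inequality, pieces of cost at most $\eta h_n$ carry all but $o(1)$ of the weight. It suffices to show that $|\beta\chi|\to\Theta$ along every sequence of such pieces. For these pieces, $|\Phi|\le h_n=o(n)$ and $\mathrm{KL}_\Phi(\beta)=o(np)$.

Let $n_j$, which is of order $n$, be the number of slots of $j$ outside $\Phi$. Let $X_j$ count the ones among its responses in these slots, and write $E_\beta X_j=n_j\bar p$. Superadditivity and convexity of relative entropy bound $\mathrm{KL}_\Phi(\beta)$ below by $n_j$ times the divergence between Bernoulli distributions with means $\bar p$ and $p$. Hence

$$\mathrm{KL}_\Phi(\beta)\ge n_j(p-\bar p)_+^2/(2p),$$

and $\bar p\ge(1-o(1))p$. Since $np\to\infty$, Jensen's inequality gives, for each fixed $a\ge1$,

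$$E_\beta(X_j)_a\ge(E_\beta X_j-a)_+^a\ge(1-o(1))(n_jp)^a .$$

The average of $\rho_j$ over ordered $a$-tuples of distinct slots is thus at least $1-o(1)$. Together with (12), this shows that $\rho_j=1+o(1)$ on all but $o(n^a)$ of these tuples.

Let $S_T'$ be the contribution to $S_T$ from slots outside $\Phi$. Fix nonnegative integers $a_T$ with sum $a$. Independence of the variables gives

$$E_\beta\prod_T(S_T')_{a_T}=p^{\ell a}\sum\prod_j\rho_j(\mathcal I_j).$$

The sum runs over ordered choices of $a_T$ distinct slots outside $\Phi$ from each team, and $\mathcal I_j$ consists of the chosen slots that involve $j$. There are $(1+o(1))n^a$ terms. They are uniformly bounded by (12), and all but $o(n^a)$ of them equal $1+o(1)$. The factorial moment therefore tends to $\lambda^a$.

By the method of moments, $(S_T')_T$ converges in distribution to independent Poisson variables with mean $\lambda$. Each $S_T-S_T'$ is constant under $\beta$, so $|\beta\chi|\to\Theta$. $\square$

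We turn to the proposition. If its conclusion fails, then along a subsequence there are mixtures $G_n$ with $m_n=\exp(o(h_n))$ components and $\|F_n-G_n\|\le\varepsilon$.

Let $A_j$ be the set of values of $W_j$ whose probability under $G_n$ exceeds $n$ times their probability under $\nu$. The event $A=\bigcup_j\{W_j\in A_j\}$ has $\nu(A)\le k/n$. The Cauchy–Schwarz inequality gives $F_n(A)=o(1)$, and so $G_n(A)\le\varepsilon+o(1)$.

The complement of $A$ is a product set. The restriction of $G_n$ to it is thus a nonnegative combination of at most $m_n$ product distributions. Delete those of weight below $1/(nm_n)$, and call the result $G_n'$. It has mass at most one, and $\|F_n-G_n'\|\le2\varepsilon+o(1)$.

Each marginal of a remaining component is at most $n^2m_n$ times the corresponding marginal of $\nu$. The relative entropy of that component is therefore at most $k\log(n^2m_n)=o(h_n)$. Apply Lemma 3 to the component $\gamma$ with the largest value of $|\gamma\chi|$. This gives $\limsup|G_n'\chi|\le\Theta$, and hence $\limsup|E_{F_n}\chi|\le\Theta+2\varepsilon$ along the subsequence, contradicting (4). $\square$

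### 5.4 Proof of Proposition 3

All moments of the counts are bounded under $\nu_n$. Hence the densities used below are bounded in $L^2(\nu_n)$, and for $|z|=1$,

$$E_\nu\big[(S_T)_a\,z^{S_T}\big]\to(\lambda z)^ae^{\lambda(z-1)}. \tag{13}$$

We begin with a calculation for a general family of teams. Put $S=\sum_TS_T$ and $\Lambda=|\mathcal T|\lambda$, and let $F_n$ be proportional to $(S-1)_+\nu_n$. Since $(S-1)_+=S-1+1\{S=0\}$,

$$E_{F_n}z^S\to\frac{(\Lambda z-1)e^{\Lambda(z-1)}+e^{-\Lambda}}{\Lambda-1+e^{-\Lambda}} .$$

Choose $z$ on the unit circle with real part $1-1/\Lambda$. Then $|e^{\Lambda(z-1)}|=e^{-1}$ and $|\Lambda z-1|^2=(\Lambda-1)^2+2$. The modulus of the limit is $e^{-1}(1+\Lambda^{-2}+O(\Lambda^{-3}))$, which exceeds $e^{-1}+1/(3\Lambda^2)$ for large $\Lambda$. Proposition 2, with every $z_T=z$, gives

$$M_{1/(7\Lambda^2)}(F_n)\ge\exp(cn^{1-1/\ell}). \tag{14}$$

For part (a), take one team consisting of all $k$ variables, and put $\lambda=\log(1/\tau)\ge4$. The lower bound is (14).

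Let $\nu^i$ be $\nu$ conditioned on all responses in slot $i$ being one. It is a product distribution, and

$$Q:=\frac{(S-1)\nu}{\lambda-1}=\sum_{i=1}^n\frac{\lambda}{n(\lambda-1)}\,\nu^i-\frac1{\lambda-1}\,\nu .$$

The absolute weights sum to $(\lambda+1)/(\lambda-1)\le2$. Moreover, $F_n=(1-\theta)Q+\theta\,\nu(\cdot\mid S=0)$ with $0\le\theta\le e^{-\lambda}/(\lambda-1)$. Hence $\|F_n-Q\|\le3\theta\le\tau$.

For part (b), use the same team with $\lambda=1$, and let $F_n$ be proportional to $(S-1)^2\nu_n$. For $k=2$, the function $(S-1)^2$ is the unique disjointness matrix used by Fiorini et al. (2015). Since $(S-1)^2=(S)_2-S+1$, every grouping has rank at most $\binom n2+n+1\le n^2$. By (13), $E_{F_n}(-1)^S\to3e^{-2}$. This exceeds $e^{-2}+1/4$, so Proposition 2 applies with $\varepsilon=1/8$. $\square$

### 5.5 Proof of Proposition 4

For part (a), let $k=3$ and $\lambda=1$, and let the teams be the three pairs. Write $S_j$ for the count of the team that does not contain $j$. Let $F_n$ be proportional to $f\nu_n$, where

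$$f=[(S_1)_2+1]S_2S_3+[(S_2)_2+1]S_1S_3+[(S_3)_2+1]S_1S_2-S_1S_2S_3 .$$

Combining the first and last terms gives

$$f=(S_1-1)^2S_2S_3+S_1[(S_2)_2+1]S_3+S_1[(S_3)_2+1]S_2\ \ge0. \tag{15}$$

Consider the grouping that separates $W_1$ from $(W_2,W_3)$. The count $S_1$ depends only on $(W_2,W_3)$. Each of $S_2$ and $S_3$ is a sum of $n$ products of a nonnegative function of $W_1$ and a nonnegative function of $(W_2,W_3)$. Each of $(S_2)_2$ and $(S_3)_2$ is a sum of $\binom n2$ such products. Thus (15) gives

$$M^\alpha(F_n)\le n^2+2n\Big(\binom n2+1\Big)=n^3+2n\le2n^3 .$$

The other two groupings follow by symmetry.

By (13), $E_\nu f\to5$ and $E_\nu[f\,(-1)^{S_1+S_2+S_3}]\to7e^{-6}$. Since $\tfrac75e^{-6}>e^{-6}+2/2500$, Proposition 2 with $\ell=2$ and $z_T=-1$ proves part (a).

For part (b), let $\mathcal T$ consist of all subsets of size $\ell=\lceil k/2\rceil$, so that $|\mathcal T|\le2^k$. Put $\lambda=\log(1/\tau)$, and let $F_n$ be proportional to $(S-1)_+\nu_n$. The lower bound follows from (14).

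Fix a grouping. Its larger group contains a team $T_0$. Put

$$g=(S_{T_0}-1)_++\sum_{T\ne T_0}S_T .$$

The first term depends on one group only. Hence $g\nu$ is a sum of at most $2^kn$ nonnegative measures, each of which is a product across the two groups. Finally,

$$0\le g-(S-1)_+\le1\{S_{T_0}=0\},$$

and the right side has $\nu$-mean at most $e^{-\lambda}$. Since $E_\nu(S-1)_+\ge\Lambda-1$, the normalization of $g\nu$ is within $2e^{-\lambda}/(\Lambda-1)\le\tau$ of $F_n$. Therefore $M_\tau^\alpha(F_n)\le2^kn$. $\square$
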